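# Sparse Event Detection via Sum Verification: A Sharp Threshold for Overlapping Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many randomly deployed sensors the sum verification decoder needs when each sensing disc contains many active events. The decoder can use a sensor only when at most $T$ undetected events remain in its range. A tree analysis therefore predicts failure when the mean number $d$ of active events per disc is large. We show that this prediction is wrong in the plane. For $k$ active events and $1\ll d\ll\log k$, the detected fraction jumps from 0 to 1 at $\mu_Tk$ sensors, where $\mu_T$ does not depend on the sensing radius. The constant $\mu_T$ is of order $1/T$ for $T\ge2$, but $\mu_1=\infty$. Finally, we show that a square grid of $\mathcal O(k)$ sensors detects a vanishing fraction of the events once $d\gg(\log\log k)^4$. Thus random deployment succeeds in a range where uniform deployment fails with any constant multiple of the sensors.

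## I. Introduction

Analog fountain compressive sensing was introduced by Shirvanimoghaddam, Li, Vucetic and Yuan [1] for sparse binary signals. Each measurement is a weighted sum whose weights have distinct subset sums. Their *sum verification decoder* resolves any measurement containing at most $T$ unrecovered nonzero elements, cancels these elements from the other measurements, and repeats. By a tree analysis, they recommend about $(T+2)/2$ nonzero elements per measurement. They then apply the decoder to wireless sensor networks (WSNs), where each sensor measures the events in a disc. Their simulations with $T=2$ favor uniform over random deployment.

In a WSN, the number of active events in a disc is set by the sensing radius and can be far above $T$. On a tree-like graph this would stop the decoder. The graph of a WSN is not tree-like, however, because nearby sensors see nearly the same events. We ask whether this overlap removes the restriction on the degree, and how many sensors are then needed.

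The closest earlier work concerns slotted Aloha with cooperating base stations, which gives the same process with $T=1$. Bajović et al. [2] analyze its first iteration and give a heuristic formula for the iterated decoder. Jakovetić et al. [3] show that, at fixed mean degree, it misses a positive fraction of the covered users at every positive load. For a variant with repeated transmissions, they prove a lower bound on the threshold load that decays as the inverse of the mean degree. To our knowledge, no threshold has been established for large discs, for any $T$.

In this paper, we prove a sharp threshold that is independent of the degree. Decoding starts in a rare region without events and spreads from it as a front. Near the front, discs can be replaced by half-planes, and a single constant of the half-plane model decides whether the front advances.

Growth from a rare seed is familiar from bootstrap percolation [4]. Falgas-Ravry and Sarkar [5] found when a local outbreak spreads in a random geometric graph. Their infection threshold is proportional to the degree, so neighbor counts concentrate, whereas here each step depends on a bounded number of points. Decoding waves also underlie spatial coupling [6], [7], where they are built into the design. Our proofs borrow the scaling and subadditivity arguments of Hammersley and Kesten [8], the parabolic rescaling used for convex hull peeling [9], and the rectangle argument of Aizenman and Lebowitz [4]. Our blocking sets play the role of the supersolutions used for interface pinning [10]. Unseparated pairs, which cause the failure at $T=1$, also obstruct identifying codes in geometric graphs [11].

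We write $B(c,r)$ for the closed disc with center $c$ and radius $r$. The *width* of a set is the length of its horizontal extent. The abbreviation whp means with probability tending to one. Table I lists the main symbols.

Section II defines the problem and Section III analyzes the front. Section IV states the main theorems, Section V discusses their scope, and Section VI concludes. All proofs are in the appendices.

**Table I. Notation Summary**

| Notation | Description |
|---|---|
| $T$ | Most undetected events that a sensor can resolve |
| $k$ | Mean number of active events |
| $\mu$ | Number of sensors per active event |
| $\lambda$ | Intensity of active events |
| $d=\pi\lambda$ | Mean number of active events per sensing disc |
| PCD | Fraction of active events correctly detected |

## II. Sparse Event Detection with Overlapping Sensors

### A. Problem Definition

We take the sensing radius as the unit of length. The active events, called simply *events*, form a Poisson process $X$ of intensity $\lambda$ in a square field of area $k/\lambda$. In *random deployment*, the sensors form an independent Poisson process of intensity $\mu\lambda$ in the field. A sensor *covers* the events within distance 1.

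Readings are noiseless and the weights have distinct subset sums, as in [1]. A sensor therefore *verifies* as soon as it covers at most $T$ undetected events, and those events become detected. Inactive sources play no role. We keep $T\ge1$ and $\mu$ fixed, and let $d\to\infty$ and $k/d\to\infty$.

On a tree with these degrees, the undetected fraction would follow
$$q_{i+1}=\exp\big(-\mu d\,\Pr\{\mathrm{Poisson}(dq_i)\le T-1\}\big),\qquad q_0=1.$$
The right side tends to 1 uniformly for $q_i\ge1/2$. The tree analysis thus predicts $\mathrm{PCD}\to0$ for every $\mu$ and $T$.

### B. Stopping Sets

A sensor *violates* a set $S$ of events if it covers at least one and at most $T$ points of $S$. A *stopping set* is a set that no sensor violates. No point of a stopping set can be the first of that set to be detected, and the events left by the decoder form a stopping set. Hence the decoder leaves exactly the largest stopping set. Note also that a sensor violating a union of sets violates one of them.

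## III. Performance Analysis of the Decoding Front

In this section, both Poisson processes occupy the whole plane.

### A. The Half-Plane Model

Consider events $(\xi,\zeta)$ near the origin and sensors $(u,v)$ near $(0,-1)$. Put
$$x=\lambda^{1/3}\xi,\quad y=\lambda^{2/3}\Big(\zeta+\frac{\xi^2}2\Big),\quad \theta=\lambda^{1/3}u,\quad b=\lambda^{2/3}\Big(v+1-\frac{u^2}2\Big).\tag{1}$$
The points $(x,y)$ and $(\theta,b)$ are Poisson with intensities 1 and $\mu$. On bounded sets, the covering condition becomes $y\le\theta x+b+\mathcal O(\lambda^{-2/3})$.

In the *half-plane model*, the sensor $(\theta,b)$, of *slope* $\theta$, covers $(x,y)$ if $y\le\theta x+b$. In fixed bounded windows, the two models whp have identical covering relations as $\lambda\to\infty$. The next lemma identifies the width needed to resist all sensors in a range of slopes.

**Lemma 1.** *There are constants $\gamma_T\in[0,\infty)$, with $\gamma_1=0$, for which the following holds. Let $g=\gamma_T\mu$, and fix $A,\varepsilon>0$ and $a>g$. In the half-plane model, whp as $L\to\infty$:*

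*(a) Some finite set of events is violated by no sensor with $|\theta|<AL$, lies above $y=x^2/(2a)-\varepsilon L^2$, and has $T+1$ points with $|x|\le\varepsilon L$ and $y\le\varepsilon L^2$.*

*(b) For every interval $J\subset[-AL,AL]$, every nonempty set of events in $[-AL,AL]\times[-AL^2,AL^2]$ that no sensor with slope in $J$ violates has width at least $g|J|-\varepsilon L$.*

Appendix A proves this lemma. Under (1), a straight front becomes the parabola with $a=1$, which suggests a transition at $\gamma_T\mu=1$.

### B. Blocking and Propagation

We return to discs. Below the transition, local obstructions join into a closed wall (see Appendix B).

**Lemma 2.** *If $\gamma_T\mu<1$, there is $\rho\ge2$ such that, for any given $c$, whp as $\lambda\to\infty$ some stopping set inside $B(c,\rho+1)$ contains $X\cap B(c,\rho)$.*

For the other direction, fix $\rho_1>1$. Call a unit square *pinned* if there are a set $S$ of events and a point $z_0\in S$ in the square such that:

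- no sensor within distance 2 of $z_0$ violates $S$;
- $z_0$ lies on the boundary of an open disc of radius $\rho_1$ disjoint from $S$.

This depends only on the events and sensors within distance 3 of the square.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $T\ge2$ and $1<\rho<\rho_1$. Suppose that either (i) $\gamma_T\mu(1-1/\rho)\ge1$, or (ii) $\rho=2$, $\rho_1=3$ and $\mu\ge C_0/T$. Then a given unit square is pinned with probability $o(1)$ as $\lambda\to\infty$.*

The proof is in Appendix C. Case (i) gives the sharp threshold, and case (ii) shows that it is finite.

## IV. The Number of Sensors

### A. Random Deployment

Define $\mu_T=1/\gamma_T$. Our main result is proved in Appendix D.

**Theorem 1.** *We have $\mu_1=\infty$, and $1/T\le\mu_T\le C_0/T$ for $T\ge2$. Under random deployment, as $d\to\infty$ and $k/d\to\infty$:*

*(a) If $\mu<\mu_T$, then $\mathrm{PCD}\to0$ in probability.*

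*(b) If $\mu>\mu_T$ and $\limsup d/\log k<(1-\mu_T/\mu)^2$, then $\mathrm{PCD}\to1$ in probability.*

*(c) If $\liminf d/\log k>1$, then whp no event is detected.*

Each sensor detects at most $T$ events, so every deployment needs at least about $k/T$ sensors. For $T\ge2$, random deployment is within an absolute factor of this bound, although almost no sensor is usable at the start. Part (c) shows that the logarithmic limit on $d$ is necessary.

### B. Uniform Deployment

On a grid, a front parallel to an axis must advance by a whole grid spacing. The next sensor then has about $d^{1/4}$ new events in range. Appendix E turns this into the following theorem.

**Theorem 2.** *Fix $T\ge1$ and $a_0>0$. Place the sensors in the field on any deterministic subset of a square grid of spacing $a_0\lambda^{-1/2}$, parallel to the sides of the field. If $k/d\to\infty$ and $d/(\log\log k)^4\to\infty$, then $\mathrm{PCD}\to0$ in probability.*

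The full grid has about $k/a_0^2$ sensors, and $a_0$ may be arbitrarily small.

## V. Practical Considerations

The largest stopping set grows when events are added and shrinks when sensors are added. By comparison with slightly larger and smaller Poisson intensities, Theorem 1(a) and (b) also hold for exactly $k$ events and $\lfloor\mu k\rfloor$ sensors placed independently and uniformly.

The results are asymptotic and concern noiseless detection of almost all events. They do not conflict with the simulations in [1], where discs contain few active events and gaps in coverage matter most. We have not computed $\mu_T$ numerically. We also leave open the exact limit on $d/\log k$ between parts (b) and (c), and the rate at which $\mu$ must grow when $T=1$.

## VI. Conclusion

We showed that sum verification with large, randomly placed sensing discs has an all-or-nothing threshold at $\mu_T$ sensors per active event. The threshold is finite exactly when $T\ge2$. For $(\log\log k)^4\ll d\ll\log k$, random deployment above the threshold detects almost all events, while a square grid of $\mathcal O(k)$ sensors detects almost none.

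## Appendix A: Proof of Lemma 1

The half-plane model is invariant under the maps $(x,y)\mapsto(x+x_0,\,y+\theta_0x+y_0)$.

An *$L$-barrier* is a finite set $S$ of events with $x>0$ and $y\ge0$, such that every sensor with slope in $(0,L]$ that covers a point of $S\cup\{0\}$ covers at least $T+1$ points of $S$. Let $W(L)$ be the least positive integer $w$ for which an $L$-barrier lies in $\{x\le w\}$. It is nondecreasing in $L$.

**Step 1: $\mathbb EW(1)<\infty$.** Consider only slopes in $(0,1]$. Let $\xi$ be the least $w\ge1$ such that all sensors with $b\ge0$ satisfy $b+\theta w\ge w^{-1/(T+1)}$. Then $\Pr\{\xi>w\}\le\mu w^{-1-2/(T+1)}$, so $\mathbb E\xi<\infty$. These sensors all cover $[\xi,\infty)\times[0,h]$, where $h=\xi^{-1/(T+1)}$.

The sensors with $b<0$ are independent of $\xi$ and miss the origin. The boundary of each crosses the strip $0\le y\le1$ over an interval $[x_0,x_0+1/\theta]$ with $x_0>0$. The pairs $(x_0,\theta)$ have intensity $\mu\theta$. These intervals form an initially empty $M/G/\infty$ queue with finite mean service time, so its busy cycles have finite mean.

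Take the first unit interval of each idle period of length at least one, and erect a cell of height $h$ on it. The cells have finite mean spacing, and no boundary with $b<0$ cuts them. Each independently contains at least $T+1$ events with probability at least $ch^{T+1}=c/\xi$, where $c=c(T)>0$. The events of any such cell beyond $\xi$ form a 1-barrier. Hence $\mathbb E[W(1)\mid\xi]=\mathcal O(\xi)$.

**Step 2: Gluing.** Let $S_1$ be an $L$-barrier in $\{x\le w\}$. Let $O$ be the point with abscissa $w$ on the lower support line of slope $L$ of $S_1\cup\{0\}$. Its height lies in $[0,Lw]$. Let $S_2$ be an $L'$-barrier in the coordinates where $O$ is the origin and slope $L$ becomes slope 0.

A sensor of slope at most $L$ that covers a point of $S_2$ covers the point where the support line touches $S_1\cup\{0\}$. A sensor of larger slope that covers a point of $S_1\cup\{0\}$ covers $O$. Thus $S_1\cup S_2$ is an $(L+L')$-barrier.

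Given the sensors with slopes in $(0,L]$, the variable $W(L)$ is a stopping time when the events are revealed from left to right. Choose $S_1$ measurably from the revealed data. We obtain
$$W(L+L')\le W(L)+W'(L'),$$
where $W'(L')$ is a copy of $W(L')$ independent of $W(L)$.

By subadditivity, $\mathbb EW(L)/L$ has a finite limit $g$. Iterating the inequality with long blocks and using the law of large numbers gives $\mathbb E(W(L)/L-g)^+\to0$. Since the means converge,
$$W(L)/L\to g\quad\text{in }L^1.\tag{2}$$
The map $(x,y)\mapsto(\mu^{-1/3}x,\mu^{1/3}y)$ makes both intensities 1 and multiplies slopes by $\mu^{2/3}$. Hence $g=\gamma_T\mu$, with $\gamma_T$ depending only on $T$.

**Step 3: Part (a).** Fix $\ell$ with $\mathbb EW(\ell)<a\ell$. Put $\theta_i=-AL+i\ell$ and $O_0=(-aAL,aA^2L^2/2)$. Glue $\lceil2AL/\ell\rceil$ barriers as in Step 2, the $i$th having origin $O_i$ and slopes $(\theta_i,\theta_{i+1}]$. Each time, take $w=W(\ell)+a\ell-\mathbb EW(\ell)$. No sensor with $|\theta|<AL$ violates the union.

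The horizontal increments are i.i.d. with mean $a\ell$. So $O_i$ has abscissa $a\theta_i+o(L)$, uniformly in $i$, in probability. The segment $O_iO_{i+1}$ has slope in $[\theta_i,\theta_{i+1}]$. Thus the polygon through the $O_i$ stays within $o(L^2)$ of $y=x^2/(2a)$. The $i$th barrier lies above the line of slope $\theta_i$ through $O_i$, so the union lies above $y=x^2/(2a)-o(L^2)$.

For fixed $\delta>0$, whp some sensor has $|\theta|\le1$ and $b\in[\delta L^2,2\delta L^2]$. It covers the origin of the barrier responsible for its slope, and so it covers $T+1$ points of that barrier. For small $\delta$, these are the required points.

**Step 4: Part (b).** Put $\eta=\varepsilon/6$ and $\tau=\eta/(g+1)$. Let $S$ and $J$ be as in (b). We may assume $|J|\ge3\tau L$. Choose $\theta_0<\theta_1$ in $J\cap\tau L\mathbb Z$ with $\theta_1-\theta_0\ge|J|-2\tau L$.

Choose $O\in\eta L\mathbb Z\times\tau\eta L^2\mathbb Z$ between $2\eta L$ and $3\eta L$ to the left of $S$, and between 0 and $\tau\eta L^2$ below its lower support line of slope $\theta_0$. The number of possible triples $(O,\theta_0,\theta_1)$ is bounded independently of $L$, so (2) applies to all of them at once.

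Move $O$ to the origin and $\theta_0$ to 0. Now $S$ lies in $\{x\ge2\eta L,\ y\ge0\}$ and has a point $z$ of height at most $\tau\eta L^2$. Whp there is a $\tau L$-barrier $S_0$ in $\{x\le\eta L\}$. A sensor with $\theta>\tau L$ covering a point of $S_0\cup\{0\}$ has $b\ge-\theta\eta L$, and therefore covers $z$. Thus $S_0\cup S$ is a $(\theta_1-\theta_0)$-barrier. By (2),
$$\operatorname{width}(S)+3\eta L+1\ge g(\theta_1-\theta_0)-\tau L,$$
which gives (b).

**Step 5: $\gamma_1=0$.** Let $T=\mu=1$ and let $L$ be an integer. Divide $[0,L]\times[0,L^2]$ into $L^6$ cells of size $L^{-2}\times L^{-1}$. With probability tending to $1-e^{-1/2}$, some cell contains two events.

The sensors with slope in $[0,L]$ whose boundary meets a given cell have measure at most 2. So, with probability bounded away from zero, some pair of width at most $L^{-2}$ is violated by no sensor with slope in $[0,L]$. Part (b) forces $g=0$. ∎

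## Appendix B: Proof of Lemma 2

Choose $a\in(\gamma_T\mu,1)$ and $\rho_0\ge2$ with $1+1/\rho_0<1/a$. Put $\alpha=1/(2\rho_0+4)$. Let $\rho\in[\rho_0,\rho_0+1]$, let $h$ be small, and let $e$ be a unit vector. A *$(\rho,h)$-shield at $(c,e)$* is a set of events such that:

- it lies in the annulus $\rho\le|z-c|\le\rho+4h$;
- all sensors violating it lie in $B(c,\rho+1)$;
- it has $T+1$ points with $|z-c|\ge\rho+h$ whose directions from $c$ are within angle $\alpha\sqrt h$ of $e$.

We use the following covering property.

**(P)** A sensor $s$ with $\rho+\frac12\le|s-c|\le\rho+1$, whose direction is within $\alpha\sqrt h$ of $e$, covers those $T+1$ points.

Indeed, its squared distance to each is at most $(1-h)^2+(\rho_0+2)^2\,4\alpha^2h\le1$.

Let $h_n=5^nL^2\lambda^{-2/3}$ for $0\le n\le N=\lceil\log_2\log_2\lambda\rceil$. For fixed $L$, we have $2^Nh_N\to0$. Let $p_n$ be the supremum, over $\rho\in[\rho_0+1-2^{-n},\rho_0+1]$, of the probability that there is no $(\rho,h_n)$-shield at a given $(c,e)$.

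**Step 1: $p_0$ is arbitrarily small if $L$, and then $\lambda$, are large.** Apply (1) with origin $c+\rho e$ and with $e$ pointing down. In bounded windows, uniformly in $\rho$,
$$\lambda^{2/3}(|z-c|-\rho)=H+o(1),\qquad H=(1+1/\rho)x^2/2-y.$$
Take $S$ from Lemma 1(a) with $\varepsilon=\alpha$, applied with the origin moved down by $2L^2$. On $S$,
$$H\le(2+\alpha)L^2-(1/a-1-1/\rho_0)x^2/2,$$
and its $T+1$ distinguished points have $H\ge(2-\alpha)L^2$.

Let $S'$ consist of the points of $S$ with $H\ge-L^2$ and $|z-c|\ge\rho$. These have $x=\mathcal O(L)$ and $y=\mathcal O(L^2)$, so $S'$ satisfies the first and third shield conditions.

Suppose a sensor outside $B(c,\rho+1)$ covers a point of $S'$. It lies within $\rho+1+4h_0$ of $c$, and by the law of cosines its direction is within $\mathcal O(\sqrt{h_0})$ of $e$. So $|\theta|\le CL$ and $|b|\le CL^2$, with $C$ independent of $A$ and $L$. Take $A>C$.

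The half-plane of this sensor then covers $T+1$ points of $S$. They lie in a bounded window because $S$ is above a parabola. Whp its disc covers the same points, which therefore have $|z-c|>\rho$ and belong to $S'$. Hence $S'$ is a shield.

**Step 2: $p_{n+1}\le C_12^np_n^2$, with $C_1$ depending only on $\rho_0$.** Write $h=h_n$, $h'=5h$ and $\eta=2^{-n-1}$. We build a $(\rho',h')$-shield at $(c',e)$. Put $c=c'+\eta e$ and $\rho=\rho'-\eta+t$, with $t\in\{2h',3h'\}$. This radius is in the range defining $p_n$.

Consider a point of the lune $B(c,\rho+1)\setminus B(c',\rho'+1)$, at distance $r$ from $c$ and angle $\phi$ from $e$. It satisfies
$$(r+\eta)^2-2r\eta(1-\cos\phi)>(\rho'+1)^2.$$
Thus $r>\rho+1-t$ and $\phi=\mathcal O(\sqrt{h/\eta})$. Cover this angular range by $\mathcal O(2^{n/2})$ directions spaced $\alpha\sqrt h$ apart, including $e$.

Suppose each of these directions has a $(\rho,h)$-shield at $c$. The violators of their union lie in $B(c,\rho+1)$, and by (P) they are not in the lune. They therefore lie in $B(c',\rho'+1)$. Deleting the events with $|z-c'|<\rho'$ preserves this property.

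The union lies in $B(c',\rho'+4h')$. The distinguished points for direction $e$ are at distance at least $\rho+h+\eta\cos(\alpha\sqrt h)\ge\rho'+h'$ from $c'$. Their angle to $e$ is no larger from $c'$ than from $c$. We have thus obtained the required shield.

Each choice of $t$ fails with probability $\mathcal O(2^{n/2}p_n)$. The two choices use disjoint annuli of events and of sensors, so they are independent. This proves the recursion.

**Step 3: Closing the wall.** Make $p_0\le1/(4C_1)$. The numbers $q_n=C_12^{n+1}p_n$ satisfy $q_0\le1/2$ and $q_{n+1}\le q_n^2$. Hence $p_N=\mathcal O(1/\lambda)$.

Take $\rho=\rho_0+1$. Whp there are $(\rho,h_N)$-shields in all of $\mathcal O(\lambda^{1/3})$ directions spaced at most $\alpha\sqrt{h_N}$ apart around $c$. Add $X\cap B(c,\rho)$ to their union. Sensors outside $B(c,\rho+1)$ do not violate this set. By (P), neither do those at distance between $\rho+\frac12$ and $\rho+1$ from $c$.

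Each remaining sensor covers a disc of radius $1/4$ inside $B(c,\rho)$. The expected number of these sensors with at most $T$ events in that disc is $o(1)$. So whp we have a stopping set. ∎

## Appendix C: Proof of Lemma 3

We show that a pinning set forces a long chain of unlikely local configurations. In Steps 1–4, the positive constants $c,C,K$ depend only on $\rho$ and $\rho_1$, and may change between occurrences.

**Step 1: The front.** Let $\varphi(x)=\sqrt{1-x^2}$ and $\psi(x)=\sqrt{\rho^2-x^2}$. Fix $\kappa\in(1/\rho,1)$. Choose $r<1/10$ so that, on $[-3r,3r]$,
$$-2\le\varphi''\le-1,\qquad-\kappa\le\psi''\le-1/\rho.$$

Fix a small $\delta>0$. By a union bound over finitely many coordinate frames, we may assume that $|z_0|\le\delta$ and that the empty disc has center within $\delta$ of $(0,-\rho_1)$.

The discs $B((0,-1),1)$ and $B((0,-\rho),\rho)$ meet the complement of the open disc of radius $\rho_1$ about $(0,-\rho_1)$ only at the origin. By compactness, there is a neighborhood $U$ of $(0,-1)$, of radius at most $r$, whose sensors cover no point of $S$ outside $[-r,r]^2$ for all small $\delta$. Replace $S$ by $S\cap[-r,r]^2$. From now on we use only sensors in $U$. None of them violates $S$.

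For $z=(x,y)$, put $f_u(z)=y-\psi(x-u)$. For $|u|\le u_0$, let $z(u)$ minimize $f_u$ over $S$. Write $x(u)$ for its abscissa and $v(u)$ for the minimum. We call these functions the *front*. By the same compactness, $z(u)\to0$ uniformly as $u_0,\delta\to0$. Fix $u_0$ and $\delta$ small enough that all sensor regions used below lie in $U$.

For $u<\tilde u$, the difference $G=f_{\tilde u}-f_u$ depends only on $x$. The bounds on $\psi''$ and minimality give
$$-(\tilde u-u)\le G'\le-\frac{\tilde u-u}{\rho},\qquad G(x(\tilde u))\le v(\tilde u)-v(u)\le G(x(u)).\tag{3}$$
In particular, $x(u)$ is nondecreasing. Its total increase is less than 1.

The *gap function* of a sensor $(u',v')$ relative to $(u,v)$ is
$$\Phi(x)=v'+\varphi(x-u')-v-\psi(x-u).$$
The sensor covers $z\in[-r,r]^2$ exactly when $f_u(z)\le v+\Phi(x)$. Put $s(x,u)=(1-1/\rho)x+u/\rho$. Since $\psi'(x-u)=\varphi'(x-s(x,u))$,
$$|\Phi'(x)|\le2|u'-s(x,u)|,\qquad-2\le\Phi''\le-(1-\kappa).\tag{4}$$

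**Step 2: Counting chains.** At scale $(t,w)$, a *site* is a triple $(u,x,v)\in t\mathbb Z\times w\mathbb Z\times wt\mathbb Z$. The front *visits* it if $x(u)\in[x,x+w)$ and $v(u)\in[v,v+wt)$. For $K\ge1$, a *$K$-chain* is a sequence of sites with increments $\Delta u\ge Kt$ and $\Delta x\ge Kw$.

The number of chains of length $N$ that any front could visit is at most
$$\big(C/(N^2tw)\big)^{2N}.\tag{5}$$
Indeed, there are at most $(C/(Nt))^N$ choices for the $u$'s and $(C/(Nw))^N$ for the $x$'s. The first $v$ has at most $C/(wt)$ choices. By (3), each later one has at most $C\Delta u\,\Delta x/(wt)$. The increments have bounded sums, so the arithmetic–geometric mean inequality gives (5).

**Step 3: Sharp turns are unlikely.** Let $A_0=20/u_0$ and $K_0=A_0+2$. Assume $t\le u_0/10$, $w\le A_0t$ and $w=o(1)$. Suppose that the front visits $(u,x,v)$ and that
$$x(u+t)-x(u-t)\le w.\tag{6}$$

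Let $Q$ be the set of sensor positions with $|u'-s(x,u)|\le t/(4\rho)$ and $K_0wt\le\Phi(x)\le2K_0wt$. Its area is at least $cwt^2$. By (4), a sensor in $Q$ has $\Phi\ge wt$ on $[x,x+w]$. It covers $z(u)$, and hence at least $T+1$ points of $S$. By concavity, each such point $z'=(x',y')$ satisfies
$$v\le f_u(z')\le v+2K_0wt+\frac{t|x'-x|}{2\rho}.$$
On the other hand, (3), (6) and the minimality of $z(u\pm t)$ give
$$f_u(z')\ge v+\frac{t(|x'-x|-2w)}\rho.$$
Thus $|x'-x|\le Cw$ and $0\le f_u(z')-v\le Cwt$. These inequalities define a region of area at most $Cw^2t$.

Call the site *bad* if $Q$ contains no sensor or this region contains at least $T+1$ events. We have shown that a visited site satisfying (6) is bad. Moreover,
$$\Pr\{\text{bad}\}\le e^{-c\mu\lambda wt^2}+(C\lambda w^2t/T)^{T+1}.\tag{7}$$
For large $K$, the sites of a $K$-chain are bad independently, because their regions are disjoint.

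**Step 4: Summing over scales.** Let $\lambda t_0^3=T/M$, with $M$ a large constant. Put
$$t_n=2^nt_0,\qquad w_n=2^{-3n/2}A_0t_0,\qquad\delta_n=\frac{u_0}{4(n+1)^2}.$$
Let $n^*$ be the largest $n$ with $t_n\le u_0/10$. For $n\le n^*$, call $u\in[-u_0/2,u_0/2]$ *$n$-sharp* if $x(u+2t_n)-x(u-2t_n)\le w_n$. Let $Z_n$ be the set of $u$ whose largest such index is $n$.

Suppose that $Z_n$ has measure greater than $\delta_n$. It then contains at least $\delta_n/(20t_n)$ points that are pairwise at least $10t_n$ apart. If $n<n^*$, the function $x(\cdot)$ increases by more than $w_n/3$ across the $4t_n$-neighborhood of each.

Keep every $j$th point, for a large constant $j$, and round to $t_n\mathbb Z$. This gives a visited $K$-chain at scale $(t_n,w_n)$ with $N_n=\lceil c\delta_n/t_n\rceil$ sites, all satisfying (6). The same conclusion holds for $n=n^*$, where $N_n=1$ if $c$ is small.

By (5), (7) and $T\ge2$, such a chain exists with probability at most $\beta_n^{N_n}$, where
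$$\beta_n=C(n+1)^8\Big(2^{5n}e^{-c\mu T2^{n/2}/M}+2^{-n}M^{-3}\Big).$$
Fix $M$ large, independently of $T$ and $\mu$. Then $\beta_n\le2^{-1-n/2}$ for all $n\ge n_0$, where $n_0$ is independent of $\lambda$. We can take $n_0=0$ if $\mu T$ is at least a suitable constant. For $\rho=2$ and $\rho_1=3$, call this constant $C_0$.

For each fixed $n$, $N_n\to\infty$. Dominated convergence gives $\sum_{n\ge n_0}\beta_n^{N_n}\to0$. Also $\sum\delta_n<u_0/2$. Hence whp, for every front, the set $Z$ of points that are not $n_0$-sharp has measure at least $u_0/2$.

In case (ii), $n_0=0$. Then $Z$ contains at least $u_0/(16t_0)$ points that are pairwise at least $4t_0$ apart. So $x(\cdot)$ increases by at least $A_0u_0/16>1$. This contradiction proves case (ii).

**Step 5: Case (i).** Constants may now depend on $T$ and $\mu$, but not on $L$ or $\lambda$. Take $t=w=L\lambda^{-1/3}$ with $L$ large, and put $g=\gamma_T\mu$.

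At least $c/t$ intervals $[u,u+t]$ with $u\in t\mathbb Z$ meet $Z$ in measure at least $t/4$. By the packing argument just used, $x(\cdot)$ increases by at least $ct$ on each. It increases by more than $A_1t$ on at most $1/(A_1t)$ intervals. For a large constant $A_1$, at least $c/t$ grid points therefore satisfy
$$ct\le x(u+t)-x(u)\le A_1t.\tag{8}$$

Fix a large $K_1$ and a small $\varepsilon$. For a site $(u,x,v)$, define
$$E=\{z':|x'-x|\le K_1t,\ |f_u(z')-v|\le K_1t^2\},\qquad J_0=[s(x,u)-K_1t,\ s(x,u)+K_1t].$$
Call the site *normal* if the following two conditions hold.

1. For each $z'\in E$ and $s\in J_0$, some sensor with abscissa within $\varepsilon t$ of $s$ has its upper arc between 0 and $\varepsilon^2t^2$ above $z'$.
2. For each interval $J\subset J_0$, every set of at least $T+1$ events in $E$ that no sensor with abscissa in $J$ violates has width at least $g|J|-\varepsilon t$.

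Apply (1) in the frame centered at $(x,v+\psi(x-u))$ and aligned with the tangent of the circle $f_u=v$. The region $E$ and the relevant sensors lie in windows of size $\mathcal O(L)\times\mathcal O(L^2)$. In these windows, horizontal differences in the two frames agree up to a common factor and an error $\mathcal O(t^2)$. Half-planes with relevant slopes but outside the sensor window cover all or none of $E$.

Condition 2 therefore follows from Lemma 1(b). Condition 1 follows because, after rescaling by $(L,L^2)$, the sensors have intensity $\mu L^3$ and become dense. Thus a site is abnormal with probability at most $p(L)+o(1)$, where $p(L)\to0$ as $L\to\infty$. For large $K$, these events are independent along a $K$-chain.

*We claim that a visited site satisfying (8) is abnormal.* Suppose it is normal. Write $x_-=x(u)$ and $x_+=x(u+t)$. By (3) and (8), both $z(u)$ and $z(u+t)$ lie in $E$. Apply condition 1 to these points, with $s=s(x_-,u)$ and $s=s(x_+,u+t)$, to obtain sensors $\sigma_-$ and $\sigma_+$.

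Each of these sensors covers at least $T+1$ points of $S$. Apply (4) relative to $(u,v(u))$ and $(u+t,v(u+t))$, respectively. It shows that all points of $S$ covered by $\sigma_\pm$ have abscissa within $C\varepsilon t$ of $x_\pm$, and lie in $E$.

Let $I=[x_--C\varepsilon t,\ x_++C\varepsilon t]$, and let $S'$ be the part of $S\cap E$ with abscissa in $I$. Let $J$ be the interval between the abscissas of $\sigma_-$ and $\sigma_+$. Suppose that a sensor $\sigma$ with abscissa in $J$ covers a point $z'\in S\setminus S'$. There are three cases.

- If $z'$ is to the right of $I$, the arc of $\sigma$ is above that of $\sigma_+$ at $z'$. By concavity of $\varphi$, it is also above it everywhere to the left.
- If $z'$ is to the left of $I$, the symmetric statement holds with $\sigma_-$.
- Otherwise $z'$ is above $E$. By (4), the gap functions of $\sigma$ and $\sigma_-$ relative to $(u,v)$ vary by at most $Ct^2$ on $I$, with $C$ independent of $K_1$. For large $K_1$, the arc of $\sigma$ is above that of $\sigma_-$ throughout $I$.

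In each case, $\sigma$ covers $T+1$ points of $S'$. Every other sensor with abscissa in $J$ covers the same points of $S'$ as of $S$. Hence no sensor with abscissa in $J$ violates $S'$. With $\Delta=x_+-x_-$, condition 2 gives
$$\Delta+2C\varepsilon t\ \ge\ g\Big(\big(1-\tfrac1\rho\big)\Delta+\tfrac t\rho-2\varepsilon t\Big)-\varepsilon t\ \ge\ \Delta+\frac{gt}\rho-(2g+1)\varepsilon t.$$
This is false for small $\varepsilon$, which proves the claim.

Thinning the sites in (8) now gives a $K$-chain of $N=\lceil c/t\rceil$ abnormal sites. By (5), such a chain exists with probability at most $(C(p(L)+o(1)))^N$. This tends to zero for a sufficiently large fixed $L$. ∎

## Appendix D: Proof of Theorem 1

Regard both processes as restrictions of processes on the plane, and tile the plane by unit squares. Call a square *inner* if it lies in the field, at least a large constant distance from the boundary. Since $k/d\to\infty$, the expected number of events of the field outside inner squares is $o(k)$.

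By the Cauchy–Schwarz inequality, an outcome of probability $o(1)$ contributes $o(\lambda)$ to the expected number of events in a square. It therefore suffices, in (a) and (b), to treat each inner square with probability $1-o(1)$, uniformly.

**Part (a).** By Lemma 2, whp no event of a given inner square is detected.

**Part (b).** Here $T\ge2$. Put $\rho=(1-\mu_T/\mu)^{-1}$, and choose $\rho_1>\rho$ with $\limsup\rho_1^2d/\log k<1$. Call an inner square *open* if no square within distance $\rho_1$ of it is pinned.

By Lemma 3(i), squares are open with probability $1-o(1)$, with a bounded range of dependence. By the usual Peierls contour bound, any two given inner squares are joined by a path of open squares with probability $1-o(1)$, uniformly.

For any stopping set $S$, the function $\operatorname{dist}(\cdot,S)-\rho_1$ has no zero in an open square. It therefore has constant sign along such a path.

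It remains to find a starting point. Fix a family of $\Theta(k/d)$ disjoint closed discs of radius $\rho_1$ centered in inner squares. The number $V$ of these discs that contain no event is binomial, with mean $\Theta((k/d)e^{-\rho_1^2d})\to\infty$.

Form $X'$ by deleting the events in one uniformly chosen disc. The law of $X'$ has density $V/\mathbb EV$ with respect to the law of $X$. This density tends to 1 in $L^1$, so it suffices to decode $X'$.

The largest stopping set of $X'$ is also a stopping set of $X$. Its distance from the chosen center exceeds $\rho_1$. That center is independent of $X$ and the sensors, so whp an open path joins it to any given inner square. That square then contains no undetected event.

**Part (c).** A sensing disc has area $\pi$ in the field if it avoids the boundary. It has area at least $\pi/2$ there if it meets one side, and at least $\pi/4$ otherwise. The expected number of sensors covering at most $T$ events is therefore
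$$\mathcal O\Big(d^T\big(ke^{-d}+\sqrt{kd}\,e^{-d/2}+de^{-d/4}\big)\Big)=o(1).$$

**Bounds on $\mu_T$.** Lemma 1 gives $\mu_1=\infty$. Let $T\ge2$ and $d=o(\log k)$. With Lemma 3(ii) in place of Lemma 3(i), the proof of (b) gives $\mathrm{PCD}\to1$ at $\mu=C_0/T$. By (a), $\mu_T\le C_0/T$. Finally, $\mathrm{PCD}\le\mu T+o(1)$ whp, so (b) forces $\mu_T\ge1/T$. ∎

## Appendix E: Proof of Theorem 2

Let $a=a_0\lambda^{-1/2}$ and $\ell=\exp(c_1\lambda^{1/4})$, with $c_1>0$ small. Then $\ell/\log k\to\infty$. Join two sensors if their distance is at most 2. Call a connected set of sensors *self-starting* if all of them verify when the decoder uses only that set.

Let the sensors verify one at a time. At each time, every component of the verified sensors is self-starting, since different components cover disjoint sets of events. Measure diameters in the maximum norm. One step increases the largest diameter from $\Delta$ to at most $2\Delta+4$. So if a final component has diameter at least $\ell$, some self-starting set has diameter in $[\ell,2\ell+4]$.

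There are $\mathcal O(k^2)$ choices for its bounding rectangle. Fix one, say with horizontal side at least $\ell$. It contains $\lfloor\ell/5\rfloor$ disjoint vertical strips $x_0\le x\le x_1$, bounded by grid columns, with $3\le x_1-x_0\le4$. By connectivity, the set has a sensor in every strip.

Only sensors of a given strip cover events in its band $x_0+1-a<x<x_1-1+a$. Each sensor of the strip covers a part of that band, inside the field, at least as large as half a circular cap of height $a$. This area is at least $ca^{3/2}$.

The rectangle has $\mathcal O(\ell\lambda)$ sensors in the strip. The probability that one of them covers at most $T$ events of the band is $\mathcal O(\ell\lambda e^{-c'\lambda^{1/4}})$, which is at most $1/2$ if $c_1<c'$. If none does, no sensor of the set can be the first in that strip to verify.

The bands are disjoint, so they contain independent sets of events. A component of diameter at least $\ell$ thus exists with probability $\mathcal O(k^22^{-\lfloor\ell/5\rfloor})=o(1)$.

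Otherwise, every detected event is within distance $2\ell+1$ of a sensor that initially covers at most $T$ events. Each sensor has this property with probability $\mathcal O(e^{-c\lambda})$. The expected number of events within that distance of such sensors is $\mathcal O(ke^{-c\lambda}\lambda\ell^2)=o(k)$. ∎
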